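# Linear Minimax Local Polynomial Regression for Clustered Data: Exact Constants and a Smoothness Threshold

Claude

*Autonomous unpublished manuscript*

*Abstract:* We determine the asymptotic linear minimax risk, conditional on the design, for estimating a regression function or a derivative at a point. The clusters have bounded size and known covariance. The function satisfies a Taylor condition of order $s>1$ at the point and has a prescribed modulus of continuity $\omega$ on $\mathbb R^d$. Under continuity conditions on the design, the constant depends on $\omega$ only through $\lambda=\lim_{t\downarrow0}\omega(t)/t^{sd/(2s+d)}$, which is assumed to exist. The case $\lambda=\infty$ extends the theorem of Chen, Fan and Jin (2008) to all orders and dimensions, and to much smaller function classes. For $\lambda<\infty$ we also assume that the distant covariates of a cluster have no atoms given the local one. The constant is then given by a quadratic program on a random tree, and it is strictly smaller unless the pooled local and distant responses are uncorrelated. At $\lambda=0$ it is governed by the variance of the estimator of Wang (2003). For univariate local linear regression the threshold is the Hölder exponent $2/5$. One family of weighted least squares smoothers attains the risk in every regime.

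*Key words and phrases:* Clustered data, control variates, linear minimax efficiency, local polynomial regression, local weak convergence, matching.

## 1. Introduction

In nonparametric regression with clustered data, an observation far from the point of interest still carries information about the errors of its cluster. How much of this information can be used is a central question of the subject.

Lin and Carroll (2000) found that a conventional kernel method gains nothing from the within-cluster correlation. Chen and Jin (2005) obtained a gain by weighting local observations with their own covariance. Wang (2003) reduced the variance further by using residuals at distant covariates, at the price of a bias that is hard to control. Chen, Fan and Jin (2008), henceforth CFJ, made these methods comparable. They found the linear minimax risk over a second order Taylor class, and attained it with a local linear smoother that uses distant observations only when their covariates are tied. They left the extension to higher orders open. Later work includes minimax rates for functional data (Cai and Yuan (2011)) and distribution theory for growing clusters (Shimizu (2025), Noack, Olma and Rothe (2026)).

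The Taylor class does not even require continuity away from the point of interest, and the lower bound of CFJ exploits this. It is therefore unclear whether their constant is the right benchmark for continuous functions, or how much regularity is needed before the smaller variance of Wang (2003) becomes a minimax gain.

We answer these questions for the conditional risk used by CFJ, under the design conditions of Section 3. Consider first their univariate setting, and add a global Hölder condition with exponent $\beta$.

- If $\beta<2/5$, the constant of CFJ is still the linear minimax constant.
- If $\beta>2/5$, the constant is the one that corresponds to Wang's variance. When the correlation is informative, the smoother of CFJ is then inefficient, by a factor that can be arbitrarily large.
- If $\beta=2/5$, a new family of constants joins these two as the Hölder radius varies.

The theorem is proved for every order $s>1$, every derivative of order below $s$ and every dimension $d$, with critical exponent $sd/(2s+d)$. It contains the higher order extension left open by CFJ.

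Several ingredients are borrowed. Thresholded polynomial weights are due to Sacks and Ylvisaker (1978), and Chen (2003) proved linear minimax efficiency at all orders for independent data. The link between minimax linear estimation and the hardest one-dimensional subproblem is developed in Donoho (1994) and Armstrong and Kolesár (2018). Gao and Han (2020) use matching, and interpolation at design points, to estimate treatment effects. In their problem the exponent $sd/(2s+d)$ marks a change of rate, whereas here it marks a change of constant. Our passage to a random tree follows the objective method (Aldous and Steele (2004), Penrose and Yukich (2003)). The contribution of this paper is the evaluation of the clustered risk, including the threshold and the critical constants.

Section 2 gives the model and the smoothers, and Section 3 the main results. Section 4 treats nonlinear procedures under normal errors. Section 5 has numerical comparisons and Section 6 concludes. Proofs are in the Appendix.

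## 2. The Regression Model and Matched Local Polynomial Smoothers

Let
$$Y_{ij}=m(X_{ij})+\epsilon_{ij},\qquad j=1,\dots,J_i,\quad i=1,\dots,n,\tag{2.1}$$
where $J_i\le J$ and the covariates $X_{ij}\in\mathbb R^d$ have marginal densities. The clusters are independent and identically distributed. Write $\mathbf x_i$ and $\mathbf y_i$ for the covariates and responses of cluster $i$, and $\mathcal F_n^X$ for the $\sigma$-algebra of the design. Given $\mathbf x_i$, the errors have mean zero and a known covariance matrix $\Sigma_i$, whose eigenvalues lie in a fixed compact subset of $(0,\infty)$. The point of interest is $x_0=0$, and $B(x,r)$ denotes a closed ball.

Fix $s>1$ and $C>0$. Let $\omega$ be nondecreasing and subadditive, with $\omega(0)=0$ and $\omega(t)>0$ for $t>0$. We also allow $\omega\equiv\infty$ on $(0,\infty)$. The class $\mathcal C(\omega)$ consists of the functions $m$ such that, for some polynomial $P$ of degree less than $s$,
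$$|m(x)-P(x)|\le C|x|^s,\qquad |m(x)-m(x')|\le\omega(|x-x'|)\qquad\text{for all }x,x'.$$
The target $\theta(m)$ is the coefficient of $x^\nu$ in $P$, where $\nu$ is a multi-index with $|\nu|<s$. The problem of CFJ has $d=1$, $s=2$, $\nu=0$ and $\omega\equiv\infty$, with $C/2$ in place of $C$. Put
$$\gamma=\frac{sd}{2s+d},\qquad \mu=\frac{2(s-|\nu|)}{2s+d},\qquad h=n^{-1/(2s+d)},\qquad \ell=n^{-1/d},$$
$$\delta=h^s=\ell^\gamma,\qquad N=nh^d=\delta^{-2},\qquad r_n=\delta h^{-|\nu|}=n^{-\mu/2}.$$

The idea of the smoother is as follows. Suppose $X_{i1}$ is near $0$ and $X_{i2}$ is not. Typically some other cluster has a covariate $X_{l1}$ at distance of order $\ell$ from $X_{i2}$. The difference $Y_{i2}-Y_{l1}$ is correlated with $Y_{i1}$, and its mean is at most of order $\omega(\ell)$. It is a useful control variate if $\omega(\ell)$ is not large compared with the smoothing bias $\delta$. The noise in $Y_{l1}$ can in turn be reduced with the other members of cluster $l$, and repeating this step produces a tree.

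We first pool tied observations. The distinct covariate values of a cluster are called its *sites*. Almost surely no two clusters share a site. Let $Z_i$ be the incidence matrix of observations and sites, and set
$$G_i=Z_i^T\Sigma_i^{-1}Z_i,\qquad \bar{\mathbf y}_i=G_i^{-1}Z_i^T\Sigma_i^{-1}\mathbf y_i .$$
Given the design, $\bar{\mathbf y}_i$ has covariance $G_i^{-1}$, and its entry $\bar Y_z$ at site $z$ has mean $m(z)$. The eigenvalues of $G_i$ lie in a fixed interval $[c_1,c_2]$ with $c_1>0$.

Fix an integer $k\ge0$ and a number $M>0$. Let $\mathcal S$ be the set of sites in $\mathcal B=B(0,Mh)$. For $z\in\mathcal S$, define a tree $T_k(z)$ by three rules.

1. Generation $0$ is the cluster of $z$. Its *entry site* is $z$, the root.
2. In each cluster of the tree, the sites other than the entry site are *companions*. Each companion $a$ has the *window* $B(a,k\ell)$.
3. If $a$ belongs to generation $j<k$, its window is *active*, and every other site in it is the entry site of a cluster of generation $j+1$.

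Call $z$ *proper* if no cluster occurs twice in $T_k(z)$ and its windows are disjoint from each other and from $\mathcal B$. Call a proper $z$ *isolated* if its tree shares no cluster, and no point of a window, with the tree of another proper site. Let $\mathcal I$ be the set of isolated sites.

For proper $z$, let $\mathbf G_z$ be the block diagonal matrix of the $G_i$ in $T_k(z)$, and let $\bar{\mathbf y}_{(z)}$ stack their pooled responses. A function $v$ on the sites of $T_k(z)$ is *admissible* if $\delta|v(a)-v(a')|\le\omega(|a-a'|)$ whenever $a$ and $a'$ lie in the same active window. Define
$$\phi_z(t)=\min\{v^T\mathbf G_zv:\ v\text{ admissible},\ v(z)=t\}.\tag{2.2}$$
Let $\mathbf p(u)$ be the vector of monomials of degree less than $s$, and write $\mathbf p_z=\mathbf p(z/h)$ and $P_b=b^T\mathbf p$. Set
$$g_b(u)=\operatorname{sgn}\{P_b(u)\}\,\{|P_b(u)|-C|u|^s\}_+,\qquad \Psi_n(b)=\frac1N\sum_{z\in\mathcal I}\phi_z\{g_b(z/h)\}.$$

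Given $b$, let $v_z$ solve (2.2) at $t_z=g_b(z/h)$. Put $w_z=\mathbf G_zv_z$ and $\tau_z=w_z(z)$. If $t_z\ne0$, then $\tau_z$ has the sign of $t_z$ (see A.1), and we define
$$\tilde Y_z=w_z^T\bar{\mathbf y}_{(z)}/\tau_z,\qquad K_z=\tau_z/P_b(z/h)>0 .$$
If $t_z=0$, set $K_z=\tilde Y_z=0$. The pseudo-response $\tilde Y_z$ equals $\bar Y_z$ plus contrasts within windows. The smoother is
$$\hat\theta(b)=h^{-|\nu|}e_\nu^T\Big(\sum_{z\in\mathcal I}K_z\mathbf p_z\mathbf p_z^T\Big)^{+}\sum_{z\in\mathcal I}K_z\mathbf p_z\tilde Y_z,\tag{2.3}$$
where $e_\nu$ is a coordinate vector and $+$ denotes the Moore–Penrose inverse. Finally, $\hat\theta_k=\hat\theta(\hat b)$, where $\hat b$ maximizes $b_\nu^2/\{1+\Psi_n(b)\}$ and $\hat b_\nu>0$. If there is no such maximizer, set $\hat\theta_k=0$. This estimator is linear in the responses and does not use the design density.

**Remark 1.** For $k=0$ we have $w_z=t_ze_z/(G_i^{-1})_{zz}$. Hence $\tilde Y_z=\bar Y_z$ when $t_z\neq0$, and
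$$K_z=\frac{K^*(z/h)}{(G_i^{-1})_{zz}},\qquad K^*(u)=\Big\{1-\frac{C|u|^s}{|P_{\hat b}(u)|}\Big\}_+ .\tag{2.4}$$
The weight of CFJ is built from $\{(\mathbf I-\bar{\mathbf 1}_i)\Sigma_i(\mathbf I-\bar{\mathbf 1}_i)\}^+$, where $\bar{\mathbf 1}_i$ projects on the columns $Z_-$ of $Z_i$ that belong to distant sites. This matrix equals $\Sigma_i^{-1}-\Sigma_i^{-1}Z_-(Z_-^T\Sigma_i^{-1}Z_-)^{-1}Z_-^T\Sigma_i^{-1}$. For a cluster with one local site it gives the response $\bar Y_z$ and the weight $1/(G_i^{-1})_{zz}$. Thus $\hat\theta_0$ is the higher order CFJ smoother with kernel $K^*$, omitting the clusters that have two sites in $\mathcal B$.

## 3. Asymptotic Risk and Optimality

For a site $z$, let $\zeta(z)$ list the other sites of its cluster, again called companions, together with the matrix $G$ arranged so that $z$ comes first. Define an intensity $f$ and conditional laws $\Pi_x$ by
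$$E\sum_{z\text{ in cluster }1}F\{z,\zeta(z)\}=\iint F(x,\zeta)\,\Pi_x(d\zeta)f(x)\,dx .\tag{3.1}$$
Call $x$ *regular* if $f$ is positive and continuous at $x$, the map $x'\mapsto\Pi_{x'}$ is weakly continuous at $x$, and $x$ and its companions are distinct $\Pi_x$-almost surely.

**Condition 1.** The function $f$ is bounded and $0$ is regular.

**Condition 2.** There is a Borel set $D$ of regular points, containing $0$, with the following property. For each $x\in D$, under $\Pi_x$ all companions lie in $D$ almost surely, and any fixed point has probability zero of being a companion.

With expectations under $\Pi_0$, define
$$I_{\rm loc}=f(0)E\{1/(G^{-1})_{11}\},\qquad I_{\rm glob}=f(0)E(G_{11}).$$
Then $I_{\rm loc}\le I_{\rm glob}$. Equality holds only if the pooled response at $0$ is almost surely uncorrelated with those at its companions. By Remark 1, $I_{\rm loc}$ is the quantity $\sum_kf_k(x_0)\xi_{k0}$ of CFJ. In the absence of ties, $I_{\rm glob}$ is the information that appears in the variance of Wang (2003).

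**Remark 2.** Suppose the covariates lie in $[-1,1]^d$ and $f(0)>0$. Suppose also that, for each cluster size and pattern of ties, the sites have a joint density continuous on the corresponding closed cube, and $\Sigma_i$ is continuous there. Then both conditions hold with $D=\{x\in(-1,1)^d:f(x)>0\}$. This covers cluster level, partial cluster level and jointly continuous covariates.

When $\omega\equiv\infty$, Condition 1 can be weakened to the properties used by CFJ. It suffices that $f(x)$ and $\int 1/(G^{-1})_{11}\,d\Pi_x$ are positive and continuous at $0$, and that a cluster has two sites in $B(0,r)$ with probability $o(r^d)$.

We begin with the bias and variance, which require neither condition.

**Proposition 1.** *The function $\Psi_n$ is convex and differentiable. If $\nabla\Psi_n(b)=2e_\nu/A$ for some $A>0$, then*
$$\operatorname{Var}\{\hat\theta(b)\mid\mathcal F_n^X\}=r_n^2A^2\Psi_n(b),\qquad \sup_{m\in\mathcal C(\omega)}|\operatorname{Bias}\{\hat\theta(b)\mid\mathcal F_n^X\}|\le r_n\{b_\nu-A\Psi_n(b)\}.$$
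*If $\hat b$ exists, the conditional mean squared error of $\hat\theta_k$ is at most $r_n^2\hat b_\nu^2/\{1+\Psi_n(\hat b)\}$ throughout $\mathcal C(\omega)$.*

Next we describe the limit of $T_k(z)$. Under Condition 2, construct an infinite random tree $\mathcal T$ as follows. Draw the first cluster from $\Pi_0$ and call its entry site $o$. Give each companion $a$ its own copy of $\mathbb R^d$, called a *patch*, with $a$ at the origin. Scatter on the patch a Poisson process of intensity $f(a)$. Each Poisson point is the entry site of a new cluster, drawn independently from $\Pi_a$. Repeat indefinitely.

Every site $a\neq o$ lies in one patch and has a coordinate $y_a$ there. For $0\le\lambda<\infty$, call $v$ *$\lambda$-admissible* if $|v(a)-v(a')|\le\lambda|y_a-y_{a'}|^\gamma$ within each patch. Set
$$\phi_\lambda(t)=\min\Big\{\sum_{c\in\mathcal T}v_c^TG_cv_c:\ v\text{ is }\lambda\text{-admissible},\ v(o)=t\Big\},\tag{3.2}$$
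where the sum is over clusters. For $\lambda=\infty$ there are no constraints, so $\phi_\infty(t)=t^2/(G^{-1})_{11}$ involves only $\Pi_0$. Define
$$\Psi_\lambda(b)=f(0)\int E\,\phi_\lambda\{g_b(u)\}\,du,\qquad \rho(\lambda)=\max_b\frac{b_\nu^2}{1+\Psi_\lambda(b)}.\tag{3.3}$$

Let $\mathcal T_k$ be the part of $\mathcal T$ obtained by keeping generations $0,\dots,k$ and only the Poisson points with $|y|\le k$. Define $\phi_{\lambda,k}$, $\Psi_{\lambda,k}$ and $\rho_k(\lambda)$ in the same way from $\mathcal T_k$. Let $\kappa$ be the maximum of $b_\nu^2/(1+\int g_b^2)$ when $C=1$.

The linear minimax risk is
$$R_{\mathcal L}(n,\omega)=\inf_{\hat S}\ \sup_{m\in\mathcal C(\omega)}E[\{\hat S-\theta(m)\}^2\mid\mathcal F_n^X],$$
where $\hat S=\sum_iW_i^T\mathbf y_i$ has $\mathcal F_n^X$-measurable weights. The main result follows.

**Proposition 2.** *Suppose $\lambda=\lim_{t\downarrow0}\omega(t)/t^\gamma$ exists in $[0,\infty]$. Assume Condition 1 and, if $\lambda<\infty$, Condition 2.*

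(i) *The linear minimax risk satisfies*
$$R_{\mathcal L}(n,\omega)=n^{-\mu}\{\rho(\lambda)+o_P(1)\}.$$

(ii) *Fix a sufficiently large $M$. If $\lambda=\infty$, then $\hat\theta_0$ attains this risk. If $\lambda<\infty$, the maximum risk of $\hat\theta_k$ is at most $n^{-\mu}\{\rho_k(\lambda)+o_P(1)\}$ for each fixed $k$, and $\rho_k(\lambda)\downarrow\rho(\lambda)$. Hence $\hat\theta_{k_n}$ attains the risk for some $k_n\to\infty$.*

(iii) *We have $\rho(\infty)=\kappa C^{2-2\mu}I_{\rm loc}^{-\mu}$. Under Condition 2, $\rho(0)=\kappa C^{2-2\mu}I_{\rm glob}^{-\mu}$ and $\rho$ is continuous on $[0,\infty]$. It is strictly increasing if $I_{\rm loc}<I_{\rm glob}$, and constant otherwise.*

The first corollary gives the extension left open by CFJ.

**Corollary 1.** *Assume Condition 1 and $\lambda=\infty$, as for the pure Taylor class. For every $s>1$, $|\nu|<s$ and $d$, the local polynomial smoother with weights (2.4) and large fixed $M$ is linear minimax efficient. Its maximum risk is $\kappa C^{2-2\mu}(nI_{\rm loc})^{-\mu}\{1+o_P(1)\}$.*

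The second shows that purely local methods cannot profit from global regularity.

**Corollary 2.** *Assume Condition 1. Let $\hat S$ be a linear estimator whose conditional mean depends on $m$ only through its values on $B(0,h_n')$, for a nonrandom $h_n'\to0$. For every $\omega$, its maximum risk over $\mathcal C(\omega)$ is at least $n^{-\mu}\{\rho(\infty)-o_P(1)\}$.*

Corollary 2 applies to the smoothers of Lin and Carroll (2000), Chen and Jin (2005) and CFJ, with any kernel and working covariance. We now specialize to their setting.

**Corollary 3.** *Assume Conditions 1 and 2. Let $d=1$, $s=2$ and $\nu=0$, with Taylor bound $Cx^2/2$ and $\omega(t)=Lt^\beta$, where $L>0$ and $0<\beta\le1$. Then*
$$n^{4/5}R_{\mathcal L}(n,\omega)\ \xrightarrow{P}\ \begin{cases}\tfrac34\,15^{-1/5}C^{2/5}I_{\rm loc}^{-4/5},&\beta<2/5,\\[2pt] \rho(L),&\beta=2/5,\\[2pt] \tfrac34\,15^{-1/5}C^{2/5}I_{\rm glob}^{-4/5},&\beta>2/5.\end{cases}$$
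*If $I_{\rm loc}<I_{\rm glob}$, then $\rho(L)$ takes every value strictly between the other two limits as $L$ varies, and the estimators of Corollary 2 can be efficient only when $\beta<2/5$.*

**Remark 3.** Condition 2 cannot be dropped. Let $X_{i1}$ be uniform on $[-1,1]$, let $X_{i2}=X_{i1}+3$, and let $\Sigma$ be constant. Put $m_0(x)=\delta g_b(x/h)$. For every $\omega$, the function $m_0(x)+(\Sigma_{12}/\Sigma_{11})m_0(x-3)$ belongs to $\mathcal C(\omega)$ for large $n$. Inserting it in (A.3) shows that the constant is $\rho(\infty)$ whatever the modulus.

**Remark 4.** Suppose $\Sigma_i$ is replaced in the smoother by a matrix $V_i$ computed from the design and an independent pilot sample, with $\max_i\|V_i-\Sigma_i\|=o_P(1)$. The bias bound of Proposition 1 holds for the modified $\Psi_n$, while $\Psi_n$ and the variance formula change by factors $1+o_P(1)$. Part (ii) therefore remains true, conditionally on the design and the pilot sample.

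## 4. Nonlinear Procedures

The threshold is not an artifact of linearity. Let $0<\alpha<1/2$, and let $q$ be the upper $\alpha$ quantile of the standard normal distribution. Consider all lower confidence bounds $\hat c$ for $\theta(m)$, linear or not, with conditional coverage at least $1-\alpha$ throughout $\mathcal C(\omega)$. Let $L_\alpha(n,\omega)$ be the infimum, over such bounds, of the supremum over $m$ of the conditional median of $\theta(m)-\hat c$. This is the criterion of Armstrong and Kolesár (2018).

**Proposition 3.** *Assume the conditions of Proposition 2, and that the errors are conditionally normal.*

(i) *The conditional minimax mean squared error over all estimators is at least $0.8\,n^{-\mu}\{\rho(\lambda)-o_P(1)\}$.*

(ii) *We have $L_\alpha(n,\omega)=2r_n\{\Omega(\lambda)+o_P(1)\}$, where $\Omega(\lambda)=\max\{b_\nu:\Psi_\lambda(b)\le q^2/4\}$. Under Condition 2, $\Omega$ is strictly increasing if $I_{\rm loc}<I_{\rm glob}$.*

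## 5. Numerical Comparisons

For $\beta>2/5$ in Corollary 3, the asymptotic efficiency of the optimally tuned CFJ smoother is $(I_{\rm loc}/I_{\rm glob})^{4/5}$. For pairs with a continuous joint density and constant correlation $\varrho$, this equals $(1-\varrho^2)^{4/5}$. It is $0.70$ at $\varrho=0.6$ and $0.26$ at $\varrho=0.9$, and it tends to zero as $\varrho\to1$.

The simulation design of CFJ has two independent uniform sites on $[-1,1]$, each observed twice. The correlation is $0.6$ and the variances are $0.04$, $0.09$, $0.01$ and $0.16$. Direct calculation gives $G_{11}=53.08$, $G_{22}=181.92$ and $G_{12}=-55.80$. Hence $I_{\rm glob}=117.5$ and $I_{\rm loc}=79.6$, and matching lowers the asymptotic maximum risk by about $27\%$. These figures evaluate the limits and are not simulation results.

## 6. Concluding Remarks

Distant observations improve the linear minimax constant when the regression function varies, over the spacing of the design, by no more than the order of the smoothing bias. The constants associated with CFJ and with Wang (2003) are the two ends of one curve.

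For $0<\lambda<\infty$ we have no closed form for $\rho(\lambda)$, only its monotone approximation by finite programs. If $\gamma>1$, which requires $d\ge3$, every modulus has $\lambda=\infty$, and classes with higher order global smoothness are not treated. All results concern pointwise risk given the design, so the least favorable function may depend on the design. We make no claim about unconditional or integrated risk.

## Appendix: proofs

### A.1. Proof of Proposition 1

Fix $z$ and split $v=(t,v_-)$ and $w=(\tau,w_-)$ into the root and the other sites. Admissibility restricts $v_-$ to a closed, convex, symmetric set that does not depend on $t$. Thus $\phi_z$ is convex and even. Comparing with $v_-=0$, the minimizer satisfies
$$c_1\|v\|^2\le\phi_z(t)\le c_2t^2.\tag{A.1}$$
Changing only the root value gives $\phi_z(t+\eta)\le\phi_z(t)+2\tau\eta+c_2\eta^2$. By convexity, $\phi_z$ is differentiable with $\phi_z'(t)=2\tau$.

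Optimality gives $w_-^T(v'_--v_-)\ge0$ for all admissible $v'$. Since $w^Tv=\phi_z(t)$, symmetry yields
$$|w_-^Tv'_-|\le\tau t-\phi_z(t)\quad\text{for all admissible }v'.\tag{A.2}$$
In particular $\tau t>0$ when $t\ne0$, and $w=0$ when $t=0$.

As $|g_b(u)|$ is convex in $b$, so is $\Psi_n$. The gradient of $\phi_z\{g_b(z/h)\}$ is $2\tau_z\mathbf p_z$. This follows from the chain rule if $t_z\ne0$, and from (A.1) if $t_z=0$. The hypothesis therefore reads
$$\frac AN\sum_z\tau_z\mathbf p_z=e_\nu .$$
Let $\Gamma=\sum K_z\mathbf p_z\mathbf p_z^T$. Then $\Gamma b=Ne_\nu/A$, and $\sum K_z\mathbf p_z\tilde Y_z$ lies in the range of $\Gamma$. Consequently
$$h^{|\nu|}\hat\theta(b)=\frac AN\sum_zw_z^T\bar{\mathbf y}_{(z)}.$$
The trees share no clusters, and $w_z^T\mathbf G_z^{-1}w_z=\phi_z(t_z)$. This gives the variance.

Let $m\in\mathcal C(\omega)$ have Taylor polynomial $P$. Then $(A/N)\sum\tau_zP(z)=h^{|\nu|}\theta(m)$, and $m/\delta$ is admissible on every tree. By (A.2),
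$$h^{|\nu|}|\text{Bias}|\le\frac{A\delta}N\sum_z\{|\tau_z|C|z/h|^s+\tau_zt_z-\phi_z(t_z)\}=\frac{A\delta}N\sum_z\{\tau_zP_b(z/h)-\phi_z(t_z)\}.$$
The right side equals $\delta\{b_\nu-A\Psi_n(b)\}$.

At $\hat b$, stationarity gives the hypothesis with $A=\hat b_\nu/\{1+\Psi_n(\hat b)\}$. The bias is then at most $r_nA$, and the mean squared error is at most $r_n^2A^2\{1+\Psi_n(\hat b)\}$. ∎

### A.2. The limiting problem

We need an *anchored* version of each finite problem. In the sample, let $\phi_z^\circ$ be (2.2) with two more constraints: $v=0$ at the companions of generation $k$, and
$$\delta|v(a)|\le\tfrac12\omega\{\operatorname{dist}(a,\partial W)\}$$
for each site $a$ in an active window $W$. On $\mathcal T_k$, define $\phi^\circ_{\lambda,k}$ likewise, with the last constraint replaced by $|v(a)|\le\frac\lambda2(k-|y_a|)^\gamma$. The bounds (A.1) hold for all these problems and for (3.2).

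**Lemma 1.** *Assume Condition 2 and let $\lambda<\infty$. Almost surely, for every $t$, the minimum in (3.2) is attained, $\phi_{\lambda,k}(t)\uparrow\phi_\lambda(t)$, and $\limsup_k\phi^\circ_{\lambda,k}(t)\le\phi_\lambda(t)$.*

*Proof.* Restricting a function to a subtree preserves admissibility and does not increase the objective. Hence $\phi_{\lambda,k}$ increases in $k$ and is at most $\phi_\lambda$. By (A.1), the minimizers on $\mathcal T_k$ converge sitewise along a subsequence. The limit $v$ is admissible on $\mathcal T$, and by Fatou's lemma its objective is at most $\lim_k\phi_{\lambda,k}(t)$. This proves the first two claims.

This $v$ is square summable. Replace it, at every site other than $o$, by $\operatorname{sgn}(v)(|v|-\eta)_+$. Thresholding is a contraction, so the new function is admissible. It has finite support, and it tends to $v$ in the square summable norm as $\eta\to0$. The objective is continuous in that norm. If $\lambda>0$, a finitely supported function satisfies the anchoring constraints for all large $k$. If $\lambda=0$, it is constant on each infinite patch and hence zero there, so the same is true. ∎

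### A.3. A law of large numbers

**Lemma 2.** *Fix $k$ and $M$, and assume Condition 1. If $k\ge1$, assume also Condition 2 and $\lambda<\infty$. Then $|\mathcal S\setminus\mathcal I|=o_P(N)$. For continuous $g$,*
$$\frac1N\sum_{z\in\mathcal I}\phi_z\{g(z/h)\}\xrightarrow{P}f(0)\int_{|u|\le M}E\,\phi_{\lambda,k}\{g(u)\}\,du,$$
*where $\phi_{\lambda,0}=\phi_\infty$. For $k\ge1$ the same holds for the anchored versions.*

*Proof.* For $k=0$, a site is isolated unless its cluster has a second site in $\mathcal B$. The expected number of such sites is $o(N)$. The sum over all of $\mathcal S$ of $g^2(z/h)/(G_i^{-1})_{zz}$ is a sum over independent clusters, with variance $O(N)$. Chebyshev's inequality and (3.1) give the result, and only the weaker assumptions of Remark 2 are used. Now let $k\ge1$.

*Step 1. Local convergence.* Let $\Pr_x$ be the law of the design when one cluster has entry site $x$ and is drawn from $\Pi_x$, while the others keep their original law. Define $\Pr_{x,x'}$ with two such clusters. Record a tree by its shape, its matrices, the positions of its companions, and the offsets $y=(e-a)/\ell$ of entry sites $e$ from window centers $a$. Sites in a window are listed in random order.

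We claim that, if $x,x'\to0$ as $n\to\infty$, then under $\Pr_{x,x'}$ the trees $T_k(x)$ and $T_k(x')$ converge in law to independent copies of $\mathcal T_k$. We also claim that no cluster is repeated, with probability tending to one. The same argument applies to one tree under $\Pr_x$.

In the two limiting trees, all companions are almost surely distinct, nonzero and in $D$. This follows by induction from regularity and Condition 2.

We prove the claim one generation at a time. Generation $0$ converges because $0$ is regular. Given generations $0,\dots,j$, the unrevealed clusters are independent, each conditioned to have no site in the windows of generations before $j$. Take any sequence of revealed configurations converging to one whose companions $a_1,\dots,a_r$ are distinct, nonzero and in $D$. For large $n$ the windows are disjoint, and those of generation $j$ contain no revealed site except their centers. There are $n-O(1)$ unrevealed clusters, and the conditioning excludes an event of probability $O(1/n)$.

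Consider a window of generation $j$ with center $a_{l,n}\to a_l$. By (3.1), $n$ times the mean measure of the offsets and marks that one unconditioned cluster places in it is
$$f(a_{l,n}+\ell y)\,\Pi_{a_{l,n}+\ell y}(d\zeta)\,dy,\qquad |y|\le k.$$
This converges weakly to $f(a_l)\Pi_{a_l}(d\zeta)\,dy$. Under $\Pi_{a_l}$, the closed event that some companion lies in $\{a_1,\dots,a_r\}$ is null. So a cluster has one site in this window and another in any of the $r$ windows with probability $o(1/n)$.

The number of clusters meeting the new windows is binomial with a convergent mean. Given this number, their windows, offsets and marks are independent, with a weakly convergent law. The new generation therefore converges to independent marked Poisson processes, as in $\mathcal T_k$. This conditional convergence holds along every such sequence of configurations, so the joint laws converge. The claim follows.

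*Step 2. Isolation.* By Step 1, the $\Pr_x$-probability that $x$ is improper tends to zero uniformly over $x\in\mathcal B$. By (3.1), the expected number of improper sites is $o(N)$. This holds for every fixed value of $k$.

Suppose $z\ne z'$ are proper and their trees share a cluster or have intersecting windows. Then a walk leads from $z$ to $z'$ through the two trees. It consists of steps within a cluster and of at most $2k+1$ jumps, whose total length is at most $2k(k+1)\ell$. By properness, no jump has an endpoint in $\mathcal B$.

Repeatedly merge consecutive steps of the same kind and delete steps from a site to itself. The resulting walk alternates between the two kinds. Its first and last steps are within clusters, since $z,z'\in\mathcal B$. Hence $z'$ is a companion in $T_{k'}(z)$, where $k'=2(k+1)^2$. So $z$ is improper for $k'$, and $|\mathcal S\setminus\mathcal I|=o_P(N)$.

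*Step 3. Averaging.* On a fixed tree, each of our problems has constraints of the form $|v(a)-v(a')|\le\Lambda_{aa'}$ or $|v(a)|\le\Lambda_a$, none involving the root. Its value is continuous in $t$, the matrices and the bounds $\Lambda\ge0$. Lower semicontinuity follows from the boundedness of minimizers. For upper semicontinuity, multiply the nonroot values of a feasible $v$ by $1-\eta$, which makes it feasible for all nearby bounds. Moreover, $\omega(\ell r)/\delta\to\lambda r^\gamma$ uniformly for bounded $r$.

Let $F_z=\phi_z\{g(z/h)\}$ for proper $z$, and $F_z=0$ otherwise. These variables are bounded. By (3.1), Step 1 and the continuity just shown,
$$E\Big(N^{-1}\sum_{z\in\mathcal S}F_z\Big)=\int_{|u|\le M}f(hu)\,E_{hu}(F_{hu})\,du$$
converges to the stated limit. In the second moment, pairs of sites from one cluster contribute $O(1/N)$. The remaining pairs contribute
$$(1-n^{-1})\iint f(hu)f(hu')\,E_{hu,hu'}(F_{hu}F_{hu'})\,du\,du',$$
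which tends to the square of the limit. Chebyshev's inequality and Step 2 finish the proof. The anchored case is identical. ∎

### A.4. Least favorable functions

Put $Q(m)=\sum_im(\mathbf x_i)^T\Sigma_i^{-1}m(\mathbf x_i)$. The $i$th term is the quadratic form of $G_i$ in the values of $m$ at the sites. If a linear estimator has variance $V$, its mean is at most $\{VQ(m)\}^{1/2}$ in absolute value. Thus $|\theta(m)|\le|\text{Bias}|+\{VQ(m)\}^{1/2}$, and the Cauchy–Schwarz inequality gives
$$E[\{\hat S-\theta(m)\}^2\mid\mathcal F_n^X]\ge\frac{\theta(m)^2}{1+Q(m)}.\tag{A.3}$$

**Lemma 3.** *Assume the conditions of Proposition 2, and fix $b$ and $\eta>0$. For large $n$ there is a design-dependent $m\in\mathcal C(\omega)$ with $\theta(m)=r_nb_\nu$ and $Q(m)\le\Psi_\lambda(b)+\eta+o_P(1)$.*

*Proof.* *Step 1. Extension.* Let $H=(c_2/c_1)^{1/2}\sup|g_b|$. Choose $M$ so that $|P_b(u)|+H\le C|u|^s$ for $|u|\ge M$. The function $m_0(x)=\delta g_b(x/h)$ vanishes outside $\mathcal B$. It satisfies the Taylor inequality with $P(x)=\delta P_b(x/h)$, so $\theta(m_0)=r_nb_\nu$. Any function that equals $m_0$ on $\mathcal B$ and is bounded by $\delta H$ satisfies the same inequality.

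Suppose $\omega$ is finite. Subadditivity gives $\omega(t)\ge\frac12\omega(1)\min(t,1)$. The Lipschitz constant of $m_0$ is $O(h^{s-1})$ and its supremum is $O(\delta)$. Hence $m_0$ has modulus $\omega/2$ for large $n$.

Take disjoint closed balls $W$ outside $\mathcal B$. Assign values $m(a)$ to the sites in them so that, within each ball,
$$|m(a)|\le\delta H,\qquad |m(a)-m(a')|\le\omega(|a-a'|),\qquad |m(a)|\le\tfrac12\omega\{\operatorname{dist}(a,\partial W)\}.\tag{A.4}$$
Set $m=m_0$ outside the balls, and let $\mathcal E$ be the set on which $m$ is now defined.

Then $m$ has modulus $\omega$ on $\mathcal E$. Indeed, let $a$ be a site in $W$ and let $x\in\mathcal E$ lie outside $W$. The segment joining them meets $\partial W$, where $m_0=0$. So $|m(a)|\le\frac12\omega(|a-x|)$. Also $|m(x)|\le\frac12\omega(|a-x|)$, by the modulus of $m_0$ if $x$ lies in no ball, and by (A.4) otherwise.

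Extend $m$ by McShane's (1934) formula $\inf_{e\in\mathcal E}\{m(e)+\omega(|x-e|)\}$, and truncate at $\pm\delta H$. The extension belongs to $\mathcal C(\omega)$.

*Step 2. The case $\lambda<\infty$.* By Lemma 1 and the reverse Fatou lemma, choose $k\ge1$ with
$$f(0)\int E\,\phi^\circ_{\lambda,k}\{g_b(u)\}\,du\le\Psi_\lambda(b)+\eta.$$
Use as balls the active windows of the isolated sites. For $z\in\mathcal I$, assign the values $\delta v_z^\circ$, where $v_z^\circ$ solves the anchored problem at $t=g_b(z/h)$. Then (A.4) holds by (A.1) and the constraints.

We have $m=\delta v_z^\circ$ on all of $T_k(z)$, because the companions of generation $k$ lie outside $\mathcal B$ and outside every ball used. A cluster in none of these trees contributes to $Q(m)$ only if it has a site in $\mathcal S\setminus\mathcal I$, and then it contributes at most $c_2JH^2\delta^2$. Since $\delta^2=1/N$,
$$Q(m)=\frac1N\sum_{z\in\mathcal I}\phi_z^\circ\{g_b(z/h)\}+o_P(1).$$
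Lemma 2 completes this case.

*Step 3. The case $\lambda=\infty$.* Take $k=0$. If $\omega\equiv\infty$, assign $\delta v_z$ to the companions of each isolated $z$, and set $m=m_0$ elsewhere. No extension is needed, and $Q(m)\to\Psi_\infty(b)$ in probability by Lemma 2.

If $\omega$ is finite, choose $\eta_n\to0$ so slowly that $\omega(\eta_n\ell)/\delta\to\infty$. Keep only those $z\in\mathcal S$ whose companions lie outside $B(0,2Mh)$ and have no other site within distance $2\eta_n\ell$. This discards $o_P(N)$ sites. Within the cluster of $z$, this follows from the regularity of $0$. For the other clusters, the probability of a violation is $O(\eta_n^d)$ because $f$ is bounded.

The balls of radius $\eta_n\ell$ around the retained companions are disjoint, and each contains one site. The values $\delta v_z$ satisfy (A.4) for large $n$. Again $Q(m)\to\Psi_\infty(b)$ in probability. ∎

### A.5. Proof of Proposition 2

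*Step 1. Reduction to a compact set.* Let $\rho_*=\sup_bb_\nu^2/\{1+c_2f(0)\int g_b^2\}>0$. By (A.1), $\rho(\lambda)$ and $\rho_k(\lambda)$ are at least $\rho_*$. Put $\Delta=f(0)\int_{|u|\le M_0}\mathbf p\mathbf p^T\,du$. By scaling, $(\Delta^{-1})_{\nu\nu}$ is proportional to $M_0^{-d-2|\nu|}$. Fix $M_0$ so that $4(\Delta^{-1})_{\nu\nu}/c_1<\rho_*/2$.

We have $\phi(t)\ge c_1t^2$ for each of our functions $\phi$, and $g_b^2\ge P_b^2/2-C^2|u|^{2s}$. For $M\ge M_0$, Chebyshev's inequality and Lemma 2 show that the sum of $\mathbf p_z\mathbf p_z^T/N$ over isolated sites with $|z|\le M_0h$ tends to $\Delta$ in probability. Hence there is a number $b_*$, not depending on $k$, $M$ or $\lambda$, such that
$$\Psi(b)\ge\tfrac14c_1b^T\Delta b\qquad\text{for all }|b|\ge b_*.\tag{A.5}$$
This holds for $\Psi=\Psi_\lambda$, for $\Psi=\Psi_{\lambda,k}$ and, with probability tending to one, for $\Psi=\Psi_n$. Since $b_\nu^2\le(\Delta^{-1})_{\nu\nu}b^T\Delta b$, each ratio $b_\nu^2/\{1+\Psi(b)\}$ is below $\rho_*/2$ for $|b|\ge b_*$.

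*Step 2. Upper bound.* Take $M\ge M_0$ so large that $g_b$ vanishes outside $B(0,M)$ whenever $|b|\le b_*$. Take $k=0$ if $\lambda=\infty$. By Lemma 2, $\Psi_n(b)\to\Psi_{\lambda,k}(b)$ in probability for $|b|\le b_*$. Convexity and (A.1) give $|\phi_z'(t)|\le4c_2|t|$. So $\Psi_n$ has Lipschitz constant $O_P(1)$ on this ball, and the convergence is uniform.

By Step 1, $\hat b$ exists with probability tending to one, and the maximal ratio tends to $\rho_k(\lambda)$. Proposition 1 gives the risk bound in (ii). For $\lambda=\infty$ we have $\rho_0=\rho(\infty)$. For $\lambda<\infty$, Lemma 1 and Dini's theorem show that $\Psi_{\lambda,k}\uparrow\Psi_\lambda$ uniformly on the ball. Thus $\rho_k(\lambda)\downarrow\rho(\lambda)$, and a diagonal argument supplies $k_n$.

*Step 3. Lower bound.* Apply Lemma 3 at a maximizer in (3.3), use (A.3), and let $\eta\to0$. This gives $R_{\mathcal L}(n,\omega)\ge r_n^2\{\rho(\lambda)-o_P(1)\}$. Parts (i) and (ii) follow.

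*Step 4. Dependence on $\lambda$.* A square summable $0$-admissible function vanishes on every patch. So $\phi_0(t)=G_{11}t^2$, and
$$\Psi_0(b)=I_{\rm glob}\int g_b^2,\qquad \Psi_\infty(b)=I_{\rm loc}\int g_b^2 .$$
For either value of $I$, substitute $P_b(u)=Cr^sP_{\tilde b}(u/r)$ with $r=(IC^2)^{-1/(2s+d)}$. The maximum in (3.3) becomes $\kappa C^2r^{2(s-|\nu|)}=\kappa C^{2-2\mu}I^{-\mu}$.

The function $\lambda\mapsto\phi_\lambda(t)$ is nonincreasing. It is convex on $[0,\infty)$, because the constraints are jointly convex in $(v,\lambda)$. It is continuous at $0$ by the subsequence argument of Lemma 1. The unique unconstrained minimizer $v^*$ equals $tG^{-1}e_1/(G^{-1})_{11}$ on the first cluster and zero elsewhere. No Poisson point lies at the origin of a patch, so $v^*$ is admissible for all large $\lambda$. Hence $\lambda\mapsto\Psi_\lambda(b)$ is continuous on $[0,\infty]$, by dominated convergence. Dini's theorem and Step 1 give the continuity of $\rho$.

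If $I_{\rm loc}=I_{\rm glob}$, monotonicity makes $\rho$ constant. Suppose $I_{\rm loc}<I_{\rm glob}$, $t\ne0$ and $\lambda<\infty$. With positive probability $v^*(a)\ne0$ at some companion $a$ of the first cluster. Given this, with positive probability the patch of $a$ has a Poisson point $y$ with $\lambda|y|^\gamma<|v^*(a)|$. Then $v^*$ is not admissible. Since the minimum in (3.2) is attained, $\phi_\lambda(t)>\phi_\infty(t)$ on this event.

For $b\ne0$, $g_b$ is nonzero on an open set, because $P_b$ has degree less than $s$. Therefore $\Psi_\lambda(b)>\Psi_\infty(b)$ for all finite $\lambda$. A convex nonincreasing function that never reaches its limit is strictly decreasing. So $\Psi_\lambda(b)$ is strictly decreasing in $\lambda$, and $\rho$ is strictly increasing. ∎

### A.6. Proofs of Corollaries 1–3

Corollary 1 follows from Proposition 2 and Remark 1.

For Corollary 2, let $b$ attain $\rho(\infty)$. Construct $m$ as in Step 3 of Lemma 3 for $\omega\equiv\infty$, but leave unchanged any cluster with a companion in $B(0,h_n')$. By regularity, this concerns only $o_P(N)$ sites of $\mathcal S$, so $Q(m)\to\Psi_\infty(b)$ in probability. The functions $m$ and $m_0$ agree on $B(0,h_n')$ and have the same $\theta$. Thus $\hat S$ has the same risk at both. Apply (A.3) to $m$, and note that $m_0\in\mathcal C(\omega)$ for large $n$.

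In Corollary 3, $\gamma=2/5$, and $\lambda$ equals $\infty$, $L$ or $0$ in the three cases. By convexity and reflection, the maximum defining $\kappa$ is attained at a constant polynomial $b>0$. Since $\int(b-u^2)_+^2\,du=\frac{16}{15}b^{5/2}$, we get $\kappa=\frac15(15/4)^{4/5}$. Hence $\kappa(C/2)^{2/5}=\frac34\,15^{-1/5}C^{2/5}$. The last assertions follow from Proposition 2(iii) and Corollary 2. ∎

### A.7. Proof of Proposition 3

(i). Take $m$ from Lemma 3. The submodel $\{tm:|t|\le1\}$ lies in $\mathcal C(\omega)$ and has a sufficient statistic distributed as $N\{t,1/Q(m)\}$. The linear minimax risk for $t$ is $1/\{1+Q(m)\}$. For a bounded normal mean, the linear minimax risk is at most $1.25$ times the minimax risk (Donoho, Liu and MacGibbon (1990)). The claim follows.

(ii). Let $b$ attain $\Omega(\lambda)$ and let $0<t<1$. By convexity, $\Psi_\lambda(tb)<q^2/4$. Lemma 3 gives $m$ with $\theta(m)=tr_n\Omega(\lambda)$ and, with probability tending to one, $Q(m)<q^2/4$. Coverage at $-m$ implies $\Pr_{-m}\{\hat c>-\theta(m)\}\le\alpha$. By the Neyman–Pearson lemma,
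$$\Pr\nolimits_m\{\hat c>-\theta(m)\}\le\Phi\{2Q(m)^{1/2}-q\}<\tfrac12 .$$
The median of $\theta(m)-\hat c$ is therefore at least $2\theta(m)$. Letting $t\to1$ gives the lower bound.

For the upper bound, enlarge $b_*$, and then $M$, so that the right side of (A.5) exceeds $q^2/4$ for $|b|\ge b_*$. With probability tending to one, some $b$ with $|b|\le b_*$ maximizes $b_\nu$ subject to $\Psi_n(b)\le q^2/4$. On the complementary event, set $\hat c=-\infty$. The Lagrange conditions give $\Psi_n(b)=q^2/4$ and $\nabla\Psi_n(b)=2e_\nu/A$ with $A>0$.

By Proposition 1, $\hat\theta(b)$ is normal with standard deviation $\sigma=r_nAq/2$ and absolute bias at most $\bar B=r_n(b_\nu-Aq^2/4)$. The bound $\hat c=\hat\theta(b)-\bar B-q\sigma$ has the required coverage. The median of $\theta(m)-\hat c$ is at most $2\bar B+q\sigma=2r_nb_\nu$.

Given $\eta>0$, Step 2 of A.5 provides $k$ such that $\Psi_\lambda(b)\le(1+\eta)q^2/4$ with probability tending to one. By convexity, $b/(1+\eta)$ is then feasible in the definition of $\Omega(\lambda)$. So $b_\nu\le(1+\eta)\Omega(\lambda)$, which proves the upper bound. Strict monotonicity of $\Omega$ follows from that of $\Psi_\lambda(b)$. ∎

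## References

Aldous, D. and Steele, J. M. (2004). The objective method: probabilistic combinatorial optimization and local weak convergence. In *Probability on Discrete Structures*, 1-72. Springer, Berlin.

Armstrong, T. B. and Kolesár, M. (2018). Optimal inference in a class of regression models. *Econometrica* **86**, 655-683.

Cai, T. T. and Yuan, M. (2011). Optimal estimation of the mean function based on discretely sampled functional data: phase transition. *Ann. Statist.* **39**, 2330-2355.

Chen, K. (2003). Linear minimax efficiency for local polynomial regression smoothers. *J. Nonparametr. Stat.* **15**, 343-353.

Chen, K., Fan, J. and Jin, Z. (2008). Design-adaptive minimax local linear regression for longitudinal/clustered data. *Statist. Sinica* **18**, 515-534.

Chen, K. and Jin, Z. (2005). Local polynomial regression analysis of clustered data. *Biometrika* **92**, 59-74.

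Donoho, D. L. (1994). Statistical estimation and optimal recovery. *Ann. Statist.* **22**, 238-270.

Donoho, D. L., Liu, R. C. and MacGibbon, B. (1990). Minimax risk over hyperrectangles, and implications. *Ann. Statist.* **18**, 1416-1437.

Gao, Z. and Han, Y. (2020). Minimax optimal nonparametric estimation of heterogeneous treatment effects. arXiv:2002.06471.

Lin, X. and Carroll, R. J. (2000). Nonparametric function estimation for clustered data when the predictor is measured without/with error. *J. Amer. Statist. Assoc.* **95**, 520-534.

McShane, E. J. (1934). Extension of range of functions. *Bull. Amer. Math. Soc.* **40**, 837-842.

Noack, C., Olma, T. and Rothe, C. (2026). Inference in regression discontinuity designs with clustered data. arXiv:2603.18870.

Penrose, M. D. and Yukich, J. E. (2003). Weak laws of large numbers in geometric probability. *Ann. Appl. Probab.* **13**, 277-303.

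Sacks, J. and Ylvisaker, D. (1978). Linear estimation for approximately linear models. *Ann. Statist.* **6**, 1122-1137.

Shimizu, Y. (2025). Nonparametric regression under cluster sampling. arXiv:2403.04766.

Wang, N. (2003). Marginal nonparametric kernel regression accounting for within-subject correlation. *Biometrika* **90**, 43-52.
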